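# Parameter-Independent Splittings for Subspace Correction with Multiple Semidefinite Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness of a subspace-correction preconditioner is usually proved by exhibiting a stable splitting that does not depend on the parameters. For $m$ independently weighted semidefinite penalties, Bhattacharjee showed that one splitting may not suffice and that $m!$ always do, one for each ordering of the weights. This paper determines which weights can share a splitting and how many splittings are needed. In fixed dimension, a set of orderings can always share one exactly when every three penalties include one that is never ranked first among them. The worst-case number of splittings is $m!/2^{m-1}$, up to a factor $m$. If the stability constant must be optimal up to a dimension-independent factor, a set of weights can always share a splitting exactly when its logarithm lies near a tropical line. Weights in $[1,T]^m$ then require $\Theta((\log T)^{m-1})$ splittings. For a two-field diffusion problem with condition number at most $2$, a mesh-uniform bound requires $\Theta(\log(1/h))$ splittings.

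## 1. Introduction

Additive subspace correction for $A_0+\sum_{j=1}^m\tau_jA_j$ is robust when vectors can be decomposed into the correction spaces with an energy bound independent of the weights. The optimal decomposition varies with the weights. Classical analyses replace it by one linear map, stable in each component energy, which certifies all weights at once.

Bhattacharjee [1] characterized robustness by conditions on the joint kernels of the penalties. He also gave a robust problem with three penalties for which no such map exists. His sufficiency proof therefore builds a separate splitting on each of the $m!$ cones where the weights are ordered. We ask how much of this dependence on the weights is necessary: *which weights can share a splitting, and how many splittings does a robust preconditioner need?*

The question has two forms. On a fixed discretization, any finite stability constant is acceptable. Under refinement, the constant should be comparable to the optimal one, independently of the dimension. In both cases the only obstruction is that three of the terms take turns dominating the other two.

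**Contributions.**

1. A set of ordering cones shares a splitting in every robust problem if and only if it satisfies the never-top condition of voting theory (Theorem 3). The worst-case number of splittings lies between $m!/2^{m-1}$ and $m\cdot m!/2^{m-1}$ (Theorem 4).
2. For an arbitrary set $\Sigma$ of weights, the worst-case loss from using one splitting is bounded above and below by powers of a quantity $\theta(\Sigma)$ that involves only three weights and three coordinates at a time (Theorem 5). The bounds do not depend on the dimension or on the number of correction spaces.
3. Staying within a fixed factor of the optimal constant on $[1,T]^m$ takes $\Theta((\log T)^{m-1})$ splittings in the worst case (Theorem 9). Thus, already for two penalties, no bounded number is enough.
4. The obstruction occurs for a constant-coefficient finite-difference problem. Its condition number is at most $2$, but the cone bound of [1] diverges under refinement for every choice of cone splittings (Theorem 10).

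## 2. Related work

Stable decompositions are the basis of Schwarz theory [2], and Hackbusch [3] used componentwise stability to treat cones of semidefinite matrices. Kernel decompositions for nearly singular systems were developed in [4, 5]. Lee and Park [6] recently gave sufficient conditions for sums of two singular operators.

The closest work is [1]. Besides the cone construction, it proves that one splitting suffices when the joint kernels generate a distributive lattice, which is automatic for two penalties. It leaves open whether the resulting constants are uniform under refinement. Its three-line example is the building block of all our lower bounds.

The distinction between decomposing at each weight and decomposing by one linear map also appears in interpolation theory, as $K$-closedness versus complementation [7]. Ameur [8] proved an exact linearization theorem for single vectors in Hilbert couples. The preprint [9] shows that simultaneous $K$-closedness for a family of Hilbert norms need not give a uniformly bounded common projection. Here the number of forms is fixed, and we identify the sets of weights on which such a gap can occur.

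We borrow several tools. Our lemma for a single pencil follows directly from a theorem of Li and Sze [10]. Never-top sets are the reversals of Arrow's single-peaked domains, whose maximal size $2^{m-1}$ is known [11]. Configurations of tropical rank two lie on trees [12]. Lemma 7 is a stable version of that fact, and its last step is the chaining argument from Gromov's tree approximation [13].

## 3. The operator family

Spaces are real and finite dimensional unless stated otherwise. We write $[m]=\{1,\dots,m\}$ and $\|v\|_H^2=v^\top Hv$. Inequalities between weight vectors are coordinatewise.

**Problems.** A *problem* with $m\ge1$ penalties consists of forms $A_0\succ0$ and $A_1,\dots,A_m\succeq0$ on $V$, together with subspaces $V_1,\dots,V_s$ whose sum is $V$. Let $\mathcal W=\bigoplus_iV_i$, let $\mathcal I:\mathcal W\to V$ add the components, and define $\mathcal D_\ell$ by $\|w\|_{\mathcal D_\ell}^2=\sum_i\|w_i\|_{A_\ell}^2$. It is convenient to weight $A_0$ as well:

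$$A(\tau)=\sum_{\ell=0}^m\tau_\ell A_\ell,\qquad \mathcal D(\tau)=\sum_{\ell=0}^m\tau_\ell\mathcal D_\ell .$$

Weights range over $\mathcal T=(0,\infty)^{m+1}$. The exact additive preconditioner is $P(\tau)^{-1}=\mathcal I\mathcal D(\tau)^{-1}\mathcal I^\top$.

**Splittings.** A *splitting* is a linear map $R:V\to\mathcal W$ with $\mathcal IR=I$. Its stability constant is

$$C_R(\tau)=\max_{v\ne0}\ \|Rv\|_{\mathcal D(\tau)}^2\big/\|v\|_{A(\tau)}^2 .$$

This is unchanged when $\tau$ is multiplied by a positive scalar, and

$$\xi\le\tau\le L\xi\quad\Longrightarrow\quad C_R(\tau)\le L\,C_R(\xi).\tag{1}$$

The standard identity [1, Prop. 2] gives $\min_RC_R(\tau)=1/\lambda_{\min}(P^{-1}A)$ and $1\le\lambda_{\max}(P^{-1}A)\le s$. The condition number is therefore bounded on $\mathcal T$ exactly when

$$C_*=\sup_{\tau\in\mathcal T}\min_RC_R(\tau)$$

is finite. We then call the problem *robust*. By scaling and continuity, this agrees with robustness over $\tau_0=1$, $\tau_j\ge0$.

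**Joint kernels.** For $J\subseteq[m]$, put $\mathcal N_J=\bigcap_{j\in J}\ker A_j$ and $\mathcal W_J=\bigoplus_i(V_i\cap\mathcal N_J)$, with $\mathcal N_\varnothing=V$. By [1, Thm. 7], a problem is robust if and only if

$$\mathcal I\,\mathcal W_J=\mathcal N_J\qquad\text{for every }J\subseteq[m].\tag{2}$$

**Direct sums.** Given problems with the same $m$ and $s$, take direct sums of their forms and of their $i$th subspaces. The preconditioned operator is the direct sum of those of the blocks. Restricting a splitting to one block, and projecting its values onto that block, gives a splitting of the block with no larger constant. We call this its *compression*.

### 3.1. The triangle model

On $\mathbb R^2$, let $u_1=(1,0)$, $u_2=(0,1)$, $u_3=(-1,-1)$, and $V_i=\mathbb Ru_i$. Let $B_1,B_2,B_3$ be the forms $v_2^2$, $v_1^2$, $(v_1-v_2)^2$, and put $B(\omega)=\sum_i\omega_iB_i$ for $\omega\in(0,\infty)^3$. This is the configuration of [1, Ex. 10], which also contains part (a) below. In the lemma, $\{i,j,k\}=\{1,2,3\}$.

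**Lemma 1 (Triangle model).**

(a) The preconditioned spectrum of $B(\omega)$ lies in $[1,2]$.

(b) For every splitting $R$ there is an index $i$ such that, for all $\omega$,
$$C_R(\omega)\ge\frac29\,\frac{\omega_i}{\omega_j+\omega_k}.$$

(c) The splitting that does not use $V_i$ has constant at most $7$ whenever $\omega_i\le2\omega_j$.

*Proof.* (a) We have $\|u_i\|^2_{B(\omega)}=\omega_j+\omega_k$, so

$$P^{-1}=\sum_i\frac{u_iu_i^\top}{\omega_j+\omega_k}\succeq\sum_i\frac{\omega_i\,u_iu_i^\top}{\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3}=B(\omega)^{-1}.$$

Both eigenvalues are thus at least $1$. Their sum is $3$, because $P^{-1}B$ is a sum of three rank-one projectors.

(b) Identify $\mathcal W$ with $\mathbb R^3$ through the $u_i$. Then $\ker\mathcal I=\mathbb R\mathbf 1$, so $Ru_i=e_i+t_i\mathbf 1$. Since $\sum_iu_i=0$, we have $\sum_it_i=-1$, and some $|t_i|\ge1/3$. The $j$th and $k$th components of $Ru_i$ then have total energy at least $2\omega_i/9$, while $u_i$ has energy $\omega_j+\omega_k$.

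(c) The vector $xu_j+yu_k$ has energy $\omega_kx^2+\omega_jy^2+\omega_i(x-y)^2$. Its two components have total energy $\omega_kx^2+\omega_jy^2+\omega_i(x^2+y^2)$. The last term is at most $2\omega_i(x-y)^2+6\omega_jy^2$. ∎

## 4. Which cones can share a splitting

For an ordering $\pi=(\pi_1,\dots,\pi_m)$ of $[m]$, the *heads* of $\pi$ are the sets $J_k=\{\pi_1,\dots,\pi_k\}$, $0\le k\le m$. A splitting $R$ *serves* $\pi$ if $C_R$ is bounded on the cone $\tau_0=1$, $\tau_{\pi_1}\ge\dots\ge\tau_{\pi_m}>0$. Let $\tau^\pi(t)$, $t\ge1$, be the curve in this cone with $\tau_{\pi_k}=t^{m+1-k}$.

**Lemma 2 (Serving a cone).** The following are equivalent:

(i) $R$ serves $\pi$;

(ii) $C_R(\tau^\pi(t))$ is bounded along some sequence $t\to\infty$;

(iii) $R\mathcal N_J\subseteq\mathcal W_J$ for every head $J$ of $\pi$.

*Proof.* Clearly (i) implies (ii). Write $A_J=\sum_{j\in J}A_j$, and define $\mathcal D_J$ likewise. Under (ii), every $v\in\mathcal N_{J_k}$ satisfies $t^{m+1-k}\|Rv\|^2_{\mathcal D_{J_k}}=O(t^{m-k})$ along the sequence. Hence $Rv\in\ker\mathcal D_{J_k}=\mathcal W_{J_k}$, which is (iii).

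The last implication is the telescoping argument of [1]. Condition (iii) gives $R^\top\mathcal D_JR\preceq cA_J$ for all heads and some finite $c$. On the cone, $A(\tau)-A_0$ and $\mathcal D(\tau)-\mathcal D_0$ are the same nonnegative combination of the $A_J$ and the $\mathcal D_J$, respectively. Since $A_0\succ0$, (i) follows. ∎

A set $\Pi$ of orderings is *never-top* if every three-element subset of $[m]$ has a member that no ordering in $\Pi$ ranks first among those three.

**Theorem 3 (Sharing between cones).** If $\Pi$ is never-top, then every robust problem has a splitting that serves all of $\Pi$. Conversely, for $m\ge3$ there is a problem with $\dim V=2\binom m3$, $s=3$, and condition number at most $2$, in which the orderings served by any one splitting form a never-top set.

*Proof.* Let $\Pi$ be nonempty and never-top. We claim that, for arbitrary subspaces $N_1,\dots,N_m$ of $V$, some basis of $V$ contains a basis of $N_J=\bigcap_{j\in J}N_j$ for every head $J$ of every ordering in $\Pi$. We use induction on $m$, the case $m=0$ being trivial.

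Let $a$ be ranked first by some member of $\Pi$. Deleting $a$ from all members leaves a never-top set. Apply the induction hypothesis to the subspaces $N_a\cap N_j$ of $N_a$. This gives a basis $\mathcal B$ of $N_a$ that contains a basis of $N_a\cap N_J$ for every head $J$. In particular, it handles the heads containing $a$.

The heads that avoid $a$ form a chain. Otherwise two of them, $J$ and $J'$, would have elements $b\in J\setminus J'$ and $c\in J'\setminus J$. Each of $a,b,c$ would then come first among these three in some member of $\Pi$.

The corresponding subspaces therefore form a chain $U_1\subseteq\dots\subseteq U_r=V$. Choose vectors successively from $U_1,U_2,\dots$ so that, modulo $N_a$, those chosen by stage $k$ form a basis of the image of $U_k$. Together with $\mathcal B$ they form a basis of $V$. The space $U_k$ is spanned by $\mathcal B\cap U_k$ and the vectors chosen by stage $k$. This proves the claim.

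Take $N_j=\ker A_j$, and lift the basis as in [1, Thm. 16]. For a basis vector $v$, put $J(v)=\{j\in[m]:A_jv=0\}$ and use (2) to choose $Rv\in\mathcal W_{J(v)}$ with $\mathcal IRv=v$. If $v\in\mathcal N_J$, then $J\subseteq J(v)$, so $Rv\in\mathcal W_J$. Lemma 2 shows that $R$ serves $\Pi$.

For the converse, take one triangle model for each triple $a_1<a_2<a_3$ in $[m]$. On this block set $A_0=B_1+B_2+B_3$ and $A_{a_i}=B_i$, and let the other penalties vanish. The direct sum has condition number at most $2$ by Lemma 1(a).

Given a splitting $R$ and a triple, let $i$ be the index supplied by Lemma 1(b) for the compression of $R$. If $\pi$ ranks $a_i$ first in the triple, then $\omega_i/(\omega_j+\omega_k)\to\infty$ along $\tau^\pi(t)$. Hence $R$ does not serve $\pi$. ∎

Let $\nu_m$ be the least $N$ such that every robust problem with $m$ penalties has splittings $R_1,\dots,R_N$ satisfying

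$$\sup_{\tau\in\mathcal T}\min_kC_{R_k}(\tau)<\infty.\tag{3}$$

The regions on which the individual splittings are used are arbitrary and need not be cones.

**Theorem 4 (Number of splittings in fixed dimension).** The number $\nu_m$ is the least number of never-top sets that cover all orderings of $[m]$. Moreover,

$$\frac{m!}{2^{m-1}}\le\nu_m\le\bigl(1+(m-1)\ln2\bigr)\frac{m!}{2^{m-1}}.$$

*Proof.* If (3) holds, then for each $\pi$ some $R_k$ attains the minimum at $\tau^\pi(t)$ for infinitely many integers $t$. By Lemma 2 it serves $\pi$. Conversely, (3) holds if every ordering is served. The first assertion now follows from Theorem 3; for $m\le2$ both numbers are $1$.

In a never-top set, at most two indices are ever ranked first. The members that begin with a given index restrict to a never-top set on the other $m-1$ indices. By induction the set has at most $2^{m-1}$ members, which proves the lower bound.

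Repeatedly removing the least or the greatest remaining index produces $2^{m-1}$ orderings. They form a never-top set, because the middle element of a triple is never removed first. Each ordering belongs to $2^{m-1}$ of the $m!$ relabelings of this set, counted with multiplicity. Giving each relabeling weight $2^{1-m}$ yields a fractional cover of total weight $m!/2^{m-1}$. By Lovász's theorem [14], a fractional cover by sets of size at most $D$ can be replaced by a cover whose size is at most $1+\ln D$ times the total weight. ∎

Thus robustness is decided by $2^m-1$ kernel tests, but certifying it by fixed splittings can require superexponentially many.

## 5. Which weights can share a splitting uniformly

Theorem 3 places no bound on the constant. For a nonempty set $\Sigma\subseteq\mathcal T$, define

$$\operatorname{loss}(\Sigma)=\sup_{\text{robust problems}}\ \inf_R\ \sup_{\tau\in\Sigma}\frac{C_R(\tau)}{C_*}.$$

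The first supremum ranges over all dimensions and all families of correction spaces. If the loss is finite, every mesh family with bounded $C_*$ has one splitting per mesh that is stable uniformly in the mesh and in $\tau\in\Sigma$.

The relevant analogue of the never-top condition allows the forms to be rescaled and includes $A_0$ among them. For $t>1$, a *$t$-triangle* in $\Sigma$ consists of distinct indices $a_1,a_2,a_3\in\{0,\dots,m\}$ and points $x^1,x^2,x^3\in\Sigma$ such that, for some scales $\sigma_1,\sigma_2,\sigma_3>0$,

$$\sigma_i\,x^i_{a_i}\ge t\,\sigma_j\,x^i_{a_j}\qquad(i\ne j).$$

The *thickness* $\theta(\Sigma)$ is the supremum of all such $t$, or $1$ if there are none. It is unchanged by rescaling individual points or individual coordinates. In the terminology of [12], with the max convention, $\theta(\Sigma)=1$ means that $\log\Sigma$ has tropical rank at most two.

**Theorem 5 (Dimension-independent sharing).** For every nonempty $\Sigma\subseteq\mathcal T$,

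$$\frac{\theta(\Sigma)}9\le\operatorname{loss}(\Sigma)\le4m^2\,\theta(\Sigma)^{3+3\lceil\log_2m\rceil}.$$

In particular, the loss is finite if and only if the thickness is finite.

For example, the $m+1$ rays obtained from $\mathbf 1$ by decreasing one coordinate have thickness $1$, since the index with the smallest scale never dominates. By contrast, the curve $(1,r,r^2)$ has infinite thickness: use the scales $(1,t,1)$ and $r=t^{-2},1,t^2$. For $m\ge2$, every ordering cone also has infinite thickness, because it contains a coordinatewise rescaling of any finite subset of $\{\tau\in\mathcal T:\tau_0=1\}$.

The upper bound is proved by treating a single pencil, approximating $\Sigma$ by a tree of pencils, and gluing the splittings along that tree.

### 5.1. One pencil

We use [10, Thm. 3.1] in the following form. If every real linear combination of two Hermitian matrices has at least $n$ nonnegative eigenvalues, then both Hermitian forms vanish on a common complex subspace of dimension $n$.

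**Lemma 6 (Pencils).** Let $\sigma,\sigma'\in[0,\infty)^{m+1}$ with $\sigma+\sigma'\in\mathcal T$. Every robust problem has a splitting with $C_R(r\sigma+\sigma')\le C_*$ for all $r>0$.

*Proof.* Let $n=\dim V$ and $M=C_*\mathcal I^\top A(\sigma)\mathcal I-\mathcal D(\sigma)$, and define $M'$ similarly from $\sigma'$. For $\alpha,\beta>0$, the form $\alpha M+\beta M'$ is nonnegative on the range of an optimal splitting at $\alpha\sigma+\beta\sigma'$. It therefore has at least $n$ nonnegative eigenvalues. By continuity this remains true for $\alpha,\beta\ge0$.

It follows that every real combination of

$$M\oplus(-I_n)\oplus0_n\qquad\text{and}\qquad M'\oplus0_n\oplus(-I_n)$$

has at least $n$ nonnegative eigenvalues, since a negative coefficient makes one of the added blocks positive. The cited theorem gives an injective complex matrix with $n$ columns and row blocks $X,Y,Y'$ such that

$$X^*MX=Y^*Y,\qquad X^*M'X=Y'^*Y'.$$

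If $\mathcal IXz=0$, adding these identities gives $-(Xz)^*\mathcal D(\sigma+\sigma')Xz=|Yz|^2+|Y'z|^2$. Then $Xz$, $Yz$, $Y'z$ all vanish, so $z=0$. Hence $\mathcal IX$ is invertible.

The map $Z=X(\mathcal IX)^{-1}$ satisfies $\mathcal IZ=I$ and $Z^*\mathcal D(\sigma)Z\preceq C_*A(\sigma)$, and likewise for $\sigma'$. Its real part is a splitting with the same two bounds. ∎

### 5.2. Thin sets lie near trees

Call $\Sigma$ *normalized* if $\mathbf 1\in\Sigma$ and every point has largest coordinate $1$. Any nonempty set can be normalized by dividing coordinatewise by one of its points and then rescaling each point. The first step amounts to rescaling the forms $A_\ell$, which does not change $C_*$.

**Lemma 7 (Tree approximation).** Let $\Sigma$ be finite and normalized, with no $t$-triangle. Put $d(a,a)=0$ and $d(a,b)=\min_{x\in\Sigma}\max(x_a,x_b)$ for $a\ne b$.

(a) If $x\in\Sigma$ has smallest coordinate $x_b$, then for every $a$,
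$$\max\bigl(x_b,d(a,b)\bigr)\le x_a\le t^3\max\bigl(x_b,d(a,b)\bigr).$$

(b) There is an ultrametric $\rho$ on $\{0,\dots,m\}$ with $\rho\le d\le t^{3\lceil\log_2m\rceil}\rho$.

*Proof.* We first show that, for all $x\in\Sigma$ and $a\ne b$,

$$x_a\le\max\bigl(t^2x_b,\ t^3d(a,b)\bigr).\tag{4}$$

Suppose not, and write $d=d(a,b)$. Then $t^3d<x_a\le1$. Choose $y\in\Sigma$ with $\max(y_a,y_b)=d$, and an index $c$ with $y_c=1$. Necessarily $c\notin\{a,b\}$. Give $(a,b,c)$ the scales $(1,t,t^2d)$. On these indices, the scaled points $x$, $\mathbf 1$, $y$ are

$$(x_a,\ tx_b,\ t^2d\,x_c),\qquad(1,\ t,\ t^2d),\qquad(y_a,\ ty_b,\ t^2d).$$

In the $i$th vector, the $i$th entry is at least $t$ times each other entry. This is a $t$-triangle, a contradiction.

The upper bound in (a) follows from (4). The lower bound follows from $d(a,b)\le\max(x_a,x_b)=x_a$.

For (b), take distinct $a,b,c$ and a point $x$ attaining $d(a,b)$. Applying (4) to the pair $(c,b)$ gives

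$$d(a,c)\le\max(x_a,x_c)\le t^3\max\bigl(d(a,b),d(b,c)\bigr).\tag{5}$$

Let $\rho(a,b)$ be the minimum, over chains from $a$ to $b$, of the largest $d$-length of a link. This is an ultrametric with $\rho\le d$. An optimal chain needs at most $m$ links. Bisecting it repeatedly and applying (5) proves the other inequality. ∎

### 5.3. Gluing along a tree

For an ultrametric $\rho$ on $\{0,\dots,m\}$, an index $b$, and $r>0$, define $\xi^{b,r}\in\mathcal T$ by

$$\xi^{b,r}_a=\max\bigl(r,\rho(a,b)\bigr).$$

In logarithmic coordinates, modulo scaling, these points form a tropical line. This is a tree with $m+1$ unbounded ends.

**Lemma 8 (Trees).** Every robust problem has a splitting with $C_R(\xi^{b,r})\le4m^2C_*$ for all $b$ and all $r>0$.

*Proof.* The closed balls of $\rho$ form a rooted tree under inclusion. Its leaves are the $m+1$ singletons, and every other ball is partitioned by at least two children. There are therefore at most $2m$ proper balls.

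Fix a proper ball $S$. Let $\alpha_S$ be its diameter and $\beta_S>\alpha_S$ the diameter of its parent. For $a\notin S$, the distance $\rho(a,b)$ has the same value $\rho(a,S)\ge\beta_S$ for all $b\in S$. Let $\zeta^{S,r}$ equal $r$ on $S$ and $\rho(a,S)$ at $a\notin S$. Then

$$A(\zeta^{S,r})=rF+G,\qquad F=\sum_{a\in S}A_a,\qquad G=\sum_{a\notin S}\rho(a,S)A_a .$$

By Lemma 6, there is a splitting $R_S$ with constant at most $C_*$ at every $\zeta^{S,r}$.

*A partition of the identity.* Define

$$Q_S(r)=(rF+G)^{-1}rF\quad(r>0),\qquad Q_S(0)=0,\qquad E_S=Q_S(\beta_S)-Q_S(\alpha_S).$$

As $S$ ranges over the children of a ball $U$, the points $\zeta^{S,\beta_S}$ coincide. Hence the sum of $Q_S(\beta_S)$ over these children is $Q_U(\alpha_U)$ if $U$ is proper, and is $I$ if $U$ is the root. Singletons have $Q_S(\alpha_S)=0$. The sum over all proper balls thus telescopes to $\sum_SE_S=I$, and

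$$R=\sum_SR_SE_S$$

is a splitting. By the triangle inequality it suffices to prove, for every $S$ and every $\xi=\xi^{b,r}$, that

$$\|R_SE_Sv\|^2_{\mathcal D(\xi)}\le C_*\|v\|^2_{A(\xi)}.\tag{6}$$

*Bounds for $E_S$.* Write $\alpha=\alpha_S$ and $\beta=\beta_S$. Since $F+G\succ0$, the forms $F$ and $G$ are diagonal in a common basis. If $f,g$ are corresponding diagonal entries, then $E_S$ is diagonal with entry

$$e=\frac{\beta f}{\beta f+g}-\frac{\alpha f}{\alpha f+g}\in[0,1],$$

where the second term is omitted if $\alpha=0$. We have $e\le\beta f/(\beta f+g)$, and also $e\le g/(\alpha f+g)$ when $\alpha>0$. Because $e^2\le e\le1$,

$$\|E_Sv\|^2_{rF+G}\le\|v\|^2_{rF+G},\qquad
\|E_Sv\|^2_{\alpha F+G}\le\|v\|_G^2\ \ (\alpha>0),\qquad
\|E_Sv\|^2_{\beta F+G}\le\beta\|v\|_F^2.\tag{7}$$

These three inequalities correspond to the three possible positions of $\xi$.

*Case 1: $b\in S$ and $\alpha\le r\le\beta$.* Here $\xi=\zeta^{S,r}$, and the first inequality in (7) gives (6).

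*Case 2: $b\in S$ and $r<\alpha$.* Here $\xi\le\zeta^{S,\alpha}$, with equality outside $S$, so $A(\xi)\succeq G$. Therefore

$$\|R_SE_Sv\|^2_{\mathcal D(\xi)}\le C_*\|E_Sv\|^2_{\alpha F+G}\le C_*\|v\|_G^2\le C_*\|v\|^2_{A(\xi)}.$$

*Case 3: $b\notin S$ or $r>\beta$.* Here $\xi$ has a constant value $\gamma\ge\beta$ on $S$, so $A(\xi)\succeq\gamma F$. For $a\notin S$, the ultrametric inequality gives

$$\xi_a\le\max\bigl(\gamma,\rho(a,S)\bigr)\le(\gamma/\beta)\,\rho(a,S).$$

Thus $\xi\le(\gamma/\beta)\zeta^{S,\beta}$, and

$$\|R_SE_Sv\|^2_{\mathcal D(\xi)}\le\frac\gamma\beta\,C_*\|E_Sv\|^2_{\beta F+G}\le C_*\gamma\|v\|_F^2\le C_*\|v\|^2_{A(\xi)}.\qquad∎$$

*Proof of Theorem 5.* For the upper bound, assume $\theta(\Sigma)<\infty$. Fix $t>\theta(\Sigma)$ and put $L=t^{3+3\lceil\log_2m\rceil}$. After normalizing any finite subset of $\Sigma$, Lemma 7 places each of its points $x$ between $\xi^{b,x_b}$ and $L\xi^{b,x_b}$ for some $b$. Lemma 8 and (1) give a splitting with constant at most $4m^2LC_*$ on that subset.

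For each $\tau$, the splittings satisfying this bound at $\tau$ form a compact set. The finite intersection property therefore gives one splitting for all of $\Sigma$. Now let $t$ decrease to $\theta(\Sigma)$.

For the lower bound, a problem with $s=1$ shows that the loss is at least $1$. Given a $t$-triangle, use the triangle model with $A_{a_i}=\sigma_iB_i$ and all other forms zero. Then add $\delta(B_1+B_2+B_3)$ to $A_0$, where $\delta>0$. Lemma 1(a) gives $C_*\le1$. At $x^i$, the ratio $\omega_i/(\omega_j+\omega_k)$ is at least $t/2-o(1)$ as $\delta\to0$. By Lemma 1(b),

$$\inf_R\ \max_i\ C_R(x^i)\ge t/9-o(1).\tag{8}$$

Letting $\delta\to0$ and taking the supremum over $t$ completes the proof. ∎

### 5.4. The number of splittings on a box

For $K>1$ and $T\ge1$, let $\nu_m(T,K)$ be the least $N$ such that every robust problem has $N$ splittings with

$$\min_kC_{R_k}(\tau)\le KC_*\qquad\text{for all }\tau\in\{1\}\times[1,T]^m.$$

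**Theorem 9 (Number of splittings with bounded loss).** For fixed $m$ and $K>1$,

$$\nu_m(T,K)=\Theta\bigl((\log T)^{m-1}\bigr)\qquad(T\to\infty).$$

For $m\ge2$, the lower bound is attained by problems with $s=3$ and condition number at most $2$.

*Proof.* Round $\tau_2,\dots,\tau_m$ down to powers of $K$. For each rounded vector, apply Lemma 6 to the pencil in $\tau_1$. By (1), these at most $(1+\log_KT)^{m-1}$ splittings suffice.

For the lower bound, let $m\ge2$, $t=10K$, and $L=5t^6$. Let $\Gamma$ be the set of points of the box whose coordinates are powers of $L$, so that $|\Gamma|\ge(\log_LT)^m$. For each of the finitely many $t$-triangles in $\Gamma$, take the block used in (8), with $\delta$ so small that the left side of (8) exceeds $K$. For large $T$ there is at least one such block. Their direct sum has condition number at most $2$ and $C_*\le1$.

By compression, for every splitting $R$ the set $\Sigma_R=\{x\in\Gamma:C_R(x)\le K\}$ has no $t$-triangle. If it is nonempty, normalize it. Each point then has a smallest coordinate $x_b\in[T^{-2},1]$. Label the point by $b$ and $\lfloor\log_2x_b\rfloor$.

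If $x$ and $x'$ have the same label, Lemma 7(a) shows that corresponding coordinates differ by a factor at most $2t^3$. Hence $(x_a/x_0)/(x'_a/x'_0)$ lies between $(4t^6)^{-1}$ and $4t^6$. This ratio is unaffected by normalization and is a power of $L$, so it equals $1$. The two points therefore coincide.

Counting labels gives $|\Sigma_R|\le(m+1)(2+2\log_2T)$. Covering $\Gamma$ requires at least

$$\frac{(\log_LT)^m}{(m+1)(2+2\log_2T)}$$

splittings. ∎

## 6. A two-field diffusion model

The direct sums above were built for the lower bounds. A constant-coefficient problem can produce such a sum through its Fourier modes.

Let $v_1,v_2$ be grid functions on the unit square, with mesh size $h=1/n$, $n\ge2$, and zero boundary values. Each field diffuses in one direction, and the two are coupled by an exchange term. With forward differences $\partial_x,\partial_y$, Euclidean norms, and $\tau_0=1$, set

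$$\|v\|^2_{A(\tau)}=|v_1|^2+|v_2|^2+\tau_1|\partial_yv_2|^2+\tau_2|\partial_xv_1|^2+\tau_3|v_1-v_2|^2 .$$

Use the correction spaces $V_1=\{(\phi,0)\}$, $V_2=\{(0,\phi)\}$, and $V_3=\{(\phi,\phi)\}$. The first two corrections are line solves. The third is a scalar diffusion solve on the kernel of the coupling, which is the subspace relevant to the metric-perturbed problems of [15].

**Theorem 10 (Splittings under refinement).**

(a) The condition number is at most $2$ for all $n$ and $\tau$.

(b) There are at most $2+2\log_2n$ splittings with $\min_pC_{R_p}(\tau)\le7$ for all $\tau$.

(c) Any $N$ splittings satisfy
$$\sup_\tau\min_pC_{R_p}(\tau)\ge\tfrac1{198}(n-1)^{1/(2N-1)}.$$

Consequently, for each fixed $K\ge7$, achieving the constant $K$ takes $\Theta(\log(1/h))$ splittings.

*Proof.* In the discrete sine basis, the problem is a direct sum of triangle models. The mode $(k,l)$, $1\le k,l\le n-1$, has weights

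$$\omega=(1+\tau_1\mu_l,\ 1+\tau_2\mu_k,\ \tau_3),\qquad \mu_k=4n^2\sin^2\frac{k\pi}{2n}\in[4k^2,\pi^2k^2].$$

Part (a) follows from Lemma 1(a).

For (b), put $g(l)=\lfloor\log_2\mu_l\rfloor$. This takes at most $1+2\log_2n$ values. For each such value $p$, and for $p=-\infty$, let $R_p$ omit $V_1$ on modes with $g(l)\le p$ and omit $V_3$ on all other modes.

Given $\tau$, choose $p=g(l^*)$, where $l^*$ is the largest $l$ with $1+\tau_1\mu_l\le\tau_3$. If there is no such $l$, choose $p=-\infty$. Then $\omega_1\le2\omega_3$ wherever $V_1$ is omitted, and $\omega_3\le\omega_1$ wherever $V_3$ is omitted. Lemma 1(c) applies on every mode.

For (c), let $q=\lfloor(n-1)^{1/(2N-1)}\rfloor$ and consider the weights

$$x^i=\bigl(1,\ q^{4N-2i},\ q^{2i},\ q^{4N+1}\bigr),\qquad0\le i\le2N.$$

Some splitting attains the minimum at three of them, with indices $j^-<j<j^+$. Compress it to the mode $k=q^{2N-j}$, $l=q^j$. This mode exists because $1\le j\le2N-1$. At $x^i$, its weights satisfy

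$$q^{-4N}\omega=\bigl(c_1q^{2(j-i)},\ c_2q^{2(i-j)},\ q\bigr),\qquad c_1,c_2\in[4,11].$$

At $i=j^-$, $j^+$, and $j$, respectively, the weights $\omega_1$, $\omega_2$, and $\omega_3$ are at least $q/22$ times the sum of the other two. By Lemma 1(b), the constant is at least $q/99$ at one of the three points. Finally, $q\ge\frac12(n-1)^{1/(2N-1)}$. ∎

For $N=2$, the points $x^0,x^1,x^2$ all lie in the cone $\tau_3\ge\tau_1\ge\tau_2$. Every splitting therefore has constant at least $(n-1)^{1/3}/198$ somewhere on that cone. The computable bound of [1, Cor. 13] thus diverges under refinement for this problem, however its splittings are chosen.

## 7. Conclusion

Three-way alternation of dominance is the only obstruction to sharing a splitting in every robust problem. In fixed dimension it is excluded by the never-top condition, and the worst-case number of splittings is $m!/2^{m-1}$ up to a factor $m$. With dimension-independent constants it is measured by the thickness, and one splitting can be guaranteed only on a bounded neighborhood of a tropical line. Fixed splittings can then remove the dependence on one parameter, but not on two. In particular, a mesh-uniform preconditioner need not admit a proof by any bounded number of parameter-independent splittings.

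**Limitations and future work.** The counts concern stability proofs, not the cost of applying the preconditioner. We have not closed the factor of order $m$ in Theorem 4, and we do not claim that the exponent or the factor $4m^2$ in Theorem 5 is optimal. Particular discretizations may need far fewer splittings than the worst case. The results do not decide mesh-uniformity for the Scott–Vogelius experiments of [1].
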